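\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bd}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\ad}{\mathrm{ad}}

\begin{document}

\title{Resilient Source Coding without Entropy Positiveness\\ or Orthogonal Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the rates at which arbitrarily varying correlated sources on finite alphabets can be compressed by deterministic fixed-length codes, for any number of encoders and with side information at the decoder. We assume neither Ahlswede's entropy positiveness condition nor the orthogonal deviation condition of Le Treust and Lasaulce. The region is the worst-case Slepian--Wolf region intersected with the zero-error coloring regions of finitely many explicit graphs. These coloring regions are multi-letter in general, and the Witsenhausen rate of every graph occurs. The region does not shrink when each state is chosen after observing all past symbols, and it does not grow when any error probability below $1/2$ is tolerated. For the action profiles of a game in which at most one player deviates from an i.i.d.\ strategy profile, the coloring constraints are redundant. This gives a single-letter formula with a strong converse. The formula covers correlated strategies and deviations with recall, and it corrects the rate stated by Le Treust and Lasaulce.
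\end{abstract}

\section{Introduction}\label{sec:intro}

The lossless compression rate of a memoryless source with a known distribution is its entropy \cite{Shannon}. Slepian and Wolf \cite{SW} found the corresponding region for correlated sources that are encoded separately. In an arbitrarily varying source \cite{Dobrushin,Berger}, the distribution depends on a state $s\in\mc S$ that may change at every stage, and one code must work for all state sequences. Ahlswede \cite{Ahl79,Ahl80} combined the two problems. He determined the rate region of two arbitrarily varying correlated sources under the entropy positiveness condition
\begin{equation}\label{eq:pos}
H(\bd x_1|\bd x_2,s)\,H(\bd x_2|\bd x_1,s)>0\qquad\text{for all }s\in\mc S .
\end{equation}
This condition fails whenever a state can force the value of a source symbol. That situation is usual in games, since a player can always choose a pure action. Le Treust and Lasaulce \cite{LL} therefore replaced (\ref{eq:pos}) with an orthogonal deviation condition. In their model one encoder observes the action profiles, the decoder observes a noisy signal, and at most one player departs from a given mixed strategy, by a deviation fixed in advance. They stated that the optimal rate is a conditional entropy plus the logarithm of a chromatic number, and they left open the cases of correlated strategies and of strategies with recall. They applied resilient encoders to repeated games in \cite{LL2}.

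Our main result, Theorem~\ref{th:main}, removes both conditions. For finite alphabets and any number of encoders, two kinds of constraints determine the rate region. The rates must lie in the Slepian--Wolf region of every mixture of the available states. They must also suffice to color each of finitely many graphs, which record the symbols that the states can force without leaving any trace in the other variables. The same region is achievable against an opponent who knows the code and observes the whole past. The coloring constraints are zero-error quantities, and we do not evaluate them for general graphs.

For unilateral deviations we do evaluate them, and they are redundant (Theorem~\ref{th:game}). In the model of \cite{LL}, the optimal rate is the largest conditional entropy of the action profile given the signal that one deviator can produce. It differs from the rate stated in \cite{LL}, which can be too small or too large (Section~\ref{sec:games}). Theorem~\ref{th:game} also covers correlated strategies, deviations with recall and separate encoders.

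Several ingredients come from earlier work. Our graphs are source coding analogues of the graph that Csisz\'ar and K\"orner \cite{CK81} attach to an arbitrarily varying channel, following Kiefer and Wolfowitz \cite{KW}. Ahlswede \cite{Ahl70} found the link between such channels and zero-error problems. Coloring regions were studied by Witsenhausen \cite{Wits} for one encoder, by Koulgi et al.\ \cite{Koulgi} for two encoders, and in \cite{NR,ST} for compound side information and directed graphs. Simonyi \cite{Simonyi}, using \cite{GKV}, proved that one encoder can color several undirected graphs at the largest of their rates. We obtain the version needed here by chaining blocks, a device known from universal polar coding \cite{HU,YB}. Forming a list from a prefix and pruning it with the suffix is an idea from coding against causal jammers \cite{CJL}. Tests between convex sets of distributions are known to withstand adaptive sampling \cite{BHLP}, and the linear independence argument of Lemma~\ref{lem:hash} is that of Zyablov and Pinsker \cite{ZP}.

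The difficulty specific to our problem is that the encoders have no randomness, while the opponent may choose the end of the source sequence so as to create a collision. We handle it with a hash whose collisions depend only on the blocks where two sequences differ, and with a test that uses only the last of those blocks.

\section{Main technical result}\label{sec:main}

\subsection{Definitions and closest existing results}

All alphabets are finite, logarithms are to base $2$, and $\delta_u$ is the point mass at $u$. Encoder $j\in\mc J=\{1,\dots,J\}$ observes symbols in $\mc X_j$, and the decoder observes symbols in $\mc Y$, which may be a singleton. For $I\subseteq\mc J$, write $\mc X_I=\prod_{j\in I}\mc X_j$, $\mc X_{-I}=\mc X_{\mc J\setminus I}$ and $\mc X=\mc X_{\mc J}$.

\begin{definition}\label{def:source}
A \emph{source} is a family $(\mc P_k)_{k\in\mc K}$, $\mc K=\{1,\dots,K\}$, of nonempty compact convex subsets of $\Delta(\mc X\times\mc Y)$, called \emph{classes}. We denote by $\mc P_k^{(n)}$ the set of laws on $(\mc X\times\mc Y)^n$ under which, at every stage and given any past of positive probability, the conditional law of the next pair belongs to $\mc P_k$.
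\end{definition}

Thus an opponent fixes a class, unknown to the encoders and the decoder, and then picks a law in that class at each stage. By convexity, randomization and additional knowledge of the past give the opponent no further laws. We use two elementary facts.
\begin{itemize}
\item[(P1)] $\mc P_k^{(n)}$ is compact and convex. Indeed, $\mu$ belongs to it exactly when, for every past $h$, the vector $(\mu(h,x,y))_{x,y}$ lies in the closed convex cone generated by $\mc P_k$.
\item[(P2)] Under $\mu\in\mc P_k^{(n)}$, given any past of positive probability, the next $m$ pairs have a law in $\mc P_k^{(m)}$.
\end{itemize}

\begin{definition}
An \emph{encoding} of length $n$ is a family $f=(f_j)_{j\in\mc J}$ of maps $f_j:\mc X_j^n\to\{1,\dots,M_j\}$. It has \emph{rate at most} $R\in\R_+^J$ if $M_j\le2^{nR_j}$ for all $j$. We write $f_I(u)=(f_j(u_j))_{j\in I}$ and $f(x)=f_{\mc J}(x)$. A \emph{code} is an encoding together with a decoder $g$ that maps the messages and $y^n$ to $\mc X^n$. Its \emph{adaptive} error probability is
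\[
P_e^{\ad}=\max_{k\in\mc K}\ \max_{\mu\in\mc P_k^{(n)}}\ \mu\big(g(f(\bd x^n),\bd y^n)\ne\bd x^n\big).
\]
Its \emph{oblivious} error probability $P_e^{\ob}$ is the same maximum restricted to product laws $\mu=\mu_1\otimes\dots\otimes\mu_n$, with all $\mu_t\in\mc P_k$.
\end{definition}

For a number $\eta$, we write $R+\eta$ for the vector $(R_j+\eta)_j$.

\begin{definition}
The region $\mc R^{\ob}$ (resp.\ $\mc R^{\ad}$) is the set of $R\in\R_+^J$ such that, for every $\varepsilon>0$, some code of rate at most $R+\varepsilon$ has $P_e^{\ob}\le\varepsilon$ (resp.\ $P_e^{\ad}\le\varepsilon$).
\end{definition}

The classical arbitrarily varying source is the oblivious problem with one class, the closed convex hull of the laws $P(\cdot|s)$, $s\in\mc S$. Taking this hull does not change the worst-case error probability, which is continuous and affine in each $\mu_t$.

The \emph{worst-case Slepian--Wolf region} is
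\begin{equation}\label{eq:H}
\mc H=\Big\{R\in\R_+^J:\ \sum_{j\in I}R_j\ge H_I\ \text{ for all nonempty }I\subseteq\mc J\Big\},
\qquad
H_I=\max_{k\in\mc K}\max_{P\in\mc P_k}H_P(\bd x_I|\bd x_{-I},\bd y).
\end{equation}

\begin{theorem}[Ahlswede \cite{Ahl79,Ahl80}]\label{th:ahl}
For two encoders, no side information and one class generated by a finite set of states satisfying (\ref{eq:pos}), we have $\mc R^{\ob}=\mc H$.
\end{theorem}

The next definition extends the model of \cite{LL}.

\begin{definition}\label{def:game}
Let $\mc K$ be a set of players with action profiles $\mc A=\prod_k\mc A_k$. Let $P\in\Delta(\mc A)$, and let $\daleth$ be a channel from $\mc A$ to $\mc Y$. Denote by $\mc Q_k$ the set of laws
\[
Q(a)=\sum_{\alpha\in\mc A_k}P(\alpha,a_{-k})\,\sigma(a_k|\alpha),
\]
where $\sigma$ ranges over the channels from $\mc A_k$ to itself. The \emph{unilateral deviation source} has the classes $\mc P_k=\{Q(a)\daleth(y|a):Q\in\mc Q_k\}$. The players are partitioned into $J$ groups, and $x_j$ consists of the actions of group $j$.
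\end{definition}

Here a profile is recommended according to $P$ at each stage, and player $k$ may replace its own recommended action. If $P=\bigotimes_kP_k$, then $\mc Q_k=\{Q_k\otimes P_{-k}:Q_k\in\Delta(\mc A_k)\}$. The problem of \cite{LL} is the oblivious one with $J=1$ and a product law $P$. Theorem~4 of \cite{LL} states that its optimal rate is
\begin{equation}\label{eq:LL}
\max_{k\in\mc K}\Big[\max_{\alpha\in\mc A_k}H_{\delta_\alpha\otimes P_{-k}}(\bd a_{-k}|\bd y)+\log\chi_k\Big].
\end{equation}
In this expression $\chi_k$ is the chromatic number of the graph that joins two actions of player $k$ if they can produce a common signal against the same $a_{-k}$ in the support of $P_{-k}$.

\subsection{A new result}

We state the theorem first, and then define its graphs $\mc G_I^{k,k'}$ and coloring regions $\mc Z(\cdot)$.

\begin{theorem}\label{th:main}
For every source in the sense of Definition~\ref{def:source}, both $\mc R^{\ob}$ and $\mc R^{\ad}$ are equal to
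\begin{equation}\label{eq:main}
\mc R^\star=\mc H\ \cap\bigcap_{\emptyset\ne I\subseteq\mc J}\ \bigcap_{k,k'\in\mc K}\mc Z\big(\mc G_I^{k,k'}\big).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $R\in\mc R^\star$ and $\varepsilon>0$, there is $c>0$ such that, for all large $n$, some code of length $n$ and rate at most $R+\varepsilon$ has $P_e^{\ad}\le2^{-cn}$.
\item[(b)] Consider codes with lengths $n\to\infty$ and $\limsup\frac1n\log M_j\le R_j$ for all $j$. If $R\notin\mc R^\star$, then $P_e^{\ob}\ge1/2$ for all large $n$. If $R\notin\mc H$, then $P_e^{\ob}\to1$.
\end{itemize}
\end{theorem}

\begin{definition}\label{def:graph}
The directed graph $\mc G_I^{k,k'}$ has vertex set $\mc X_I$. A pair $(u,v)$, possibly with $u=v$, is an arc if there is $V\in\Delta(\mc X_{-I}\times\mc Y)$ such that
\[
\delta_u\otimes V\in\mc P_k\qquad\text{and}\qquad\delta_v\otimes V\in\mc P_{k'} .
\]
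\end{definition}

An arc means that class $k$ can force $\bd x_I=u$ and class $k'$ can force $\bd x_I=v$, with the same law for all the other variables. When the classes are polytopes, each arc is decided by a linear program.

\begin{definition}\label{def:color}
Let $\mc G$ be a directed graph on $\mc X_I$. An encoding $\phi$ of length $m$ \emph{colors} $\mc G$ if $\phi_I(u)\ne\phi_I(v)$ whenever $u,v\in\mc X_I^m$ are distinct and $(u(t),v(t))$ is an arc for every $t\le m$. The region $\mc Z(\mc G)$ is the closure of the set of $R\in\R_+^J$ such that some encoding of rate at most $R$, of any length, colors $\mc G$.
\end{definition}

For the sources of Definition~\ref{def:game} the characterization is single-letter.

\begin{theorem}\label{th:game}
For every unilateral deviation source, $\mc R^{\ob}=\mc R^{\ad}=\mc H$, and the error probability tends to $1$ at rates outside this region. In particular, with one encoder the optimal rate is
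\begin{equation}\label{eq:game}
R^\star=\max_{k\in\mc K}\ \max_{Q\in\mc Q_k}H_Q(\bd a|\bd y).
\end{equation}
For a product law $P$, the inner maximum is over $Q=Q_k\otimes P_{-k}$ with $Q_k\in\Delta(\mc A_k)$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. We first discuss some special cases of Theorem~\ref{th:main}.

Suppose that the state set is finite and $H(\bd x_j|s)>0$ for all $j$ and $s$. Then no mixture of states forces a symbol, the graphs have no arcs, and $\mc R^\star=\mc H$. This contains Theorem~\ref{th:ahl}.

Now take $J=K=1$. The arc relation is symmetric, and each endpoint of an arc carries a loop. Let $G$ be the simple graph induced on the vertices with loops. Its \emph{Witsenhausen rate} \cite{Wits} is
\[
W(G)=\lim_{m\to\infty}\tfrac1m\log\chi(G^{\boxtimes m})=\inf_m\tfrac1m\log\chi(G^{\boxtimes m}),
\]
where $\boxtimes$ is the strong product. We put $W(G)=0$ if $G$ has no vertex. Definition~\ref{def:color} asks exactly for a proper coloring of $G^{\boxtimes m}$, which gives the following.

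\begin{corollary}\label{cor:one}
With one encoder and one class $\mc P$, the optimal rate is $\max\big\{\max_{P\in\mc P}H_P(\bd x|\bd y),\ W(G)\big\}$.
\end{corollary}

So the entropy term and the coloring term combine through a maximum, rather than a sum as in (\ref{eq:LL}). For a perfect graph $W(G)=\log\chi(G)$, and for the pentagon $W(G)=\frac12\log5$ \cite{Wits,Lovasz}. These two cases cover all alphabets with $|\mc X|\le5$.

Evaluating $W(G)$ in general is an open problem (see \cite{CLR}), and any characterization of our region must contain it. Indeed, given a graph $G$, let the state choose a vertex $x$ and a clique $y\ni x$ of at most two vertices. The graph of this source is $G$, and its entropy term is at most the logarithm of the clique number. Its optimal rate is therefore $W(G)$.

\begin{example}[both kinds of constraints are needed]
Take two encoders and no side information. The state chooses $x_1\in\mathbb Z_5$ and $z\in\{x_1,x_1+1\}$, and $x_2$ consists of $z$ and an independent fair bit. Then $H_{\{1\}}=1$, $H_{\{2\}}=2$ and $H_{\{1,2\}}=\log20$. The graph for $I=\{1\}$ is the pentagon with loops. The other graphs have no arcs, since $x_2$ cannot be forced. Hence
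\[
\mc R^\star=\big\{R:\ R_1\ge\tfrac12\log5,\ \ R_2\ge2,\ \ R_1+R_2\ge\log20\big\}\subsetneq\mc H,
\]
and none of the three inequalities is redundant.
\end{example}

\begin{example}[the constant $1/2$ is sharp]
Take one encoder. The state chooses distinct $x,z\in\{0,1,2\}$, and $y$ consists of $z$ and an independent fair bit. Then $G$ is a triangle and the optimal rate is $\log3$.

Call a set of three words of length $n$ \emph{bad} if no coordinate shows all three symbols. Each word lies in at most $7^n$ bad sets. Color the words independently and uniformly with $M=\lceil3\cdot7^{n/2}\rceil$ colors. A bad set is monochromatic with probability $M^{-2}$, and it meets at most $3\cdot7^n$ bad sets, itself included. Since $\mathrm e\cdot3\cdot7^nM^{-2}<1$, the Lov\'asz local lemma \cite{AS} gives a coloring with no monochromatic bad set.

Any three words compatible with $z^n$ form a bad set, so the color and $z^n$ leave at most two words. The decoder chooses between them with the last fair bit, which is independent of $(\bd x^n,\bd z^n)$. Thus $P_e^{\ad}\le1/2$ at rates tending to $\frac12\log7<\log3$.
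\end{example}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:game}}\label{sec:proof}

We prove the achievability and the converse of Theorem~\ref{th:main}, and then deduce Theorem~\ref{th:game}. When a sequence $x$ is cut into blocks, $x[t]$ denotes its $t$-th block.

\subsection{Achievability}

Fix $R\in\mc R^\star$ and $\varepsilon>0$. The code has two layers. The inner encoding leaves a short list for each block and colors all the graphs. The outer hash has a small rate and allows the decoder to select the true sequence by statistical tests.

\emph{The inner encoding.} An encoding $\psi$ of length $m$ has \emph{list size $L$ on} $T\subseteq(\mc X\times\mc Y)^m$ if, for every $y$ and every message tuple, at most $L$ sequences $x$ with $(x,y)\in T$ produce that tuple.

\begin{lemma}\label{lem:list}
For every $\eta>0$ there is a constant $L_0$ with the following property. For all large $m$, some encoding of length $m$ and rate at most $R+3\eta$ has list size $L_0$ on a set $T_m$, where $\mu(T_m)\to1$ uniformly over $\mu\in\bigcup_k\mc P_k^{(m)}$.
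\end{lemma}

\begin{IEEEproof}
Let $T_m$ be the set of pairs whose joint type $\pi$ satisfies $H_\pi(\bd x_I|\bd x_{-I},\bd y)\le H_I+\eta$ for all nonempty $I$. Under $\mu\in\mc P_k^{(m)}$, let $\bar P$ be the random average of the $m$ successive conditional laws. It lies in $\mc P_k$ by convexity. Each coordinate of $m(\pi-\bar P)$ is a sum of $m$ martingale differences bounded by $1$, so $\E\|\pi-\bar P\|_2^2\le|\mc X||\mc Y|/m$. Conditional entropy is uniformly continuous, so $\mu(T_m)\to1$ uniformly.

Put $M_j=\lfloor2^{m(R_j+3\eta)}\rfloor$. Fix a nonempty $I$ and sequences $x_{-I},y$. By the standard bounds on conditional type classes \cite[Ch.~2]{CKbook}, and because $R\in\mc H$, for large $m$ we have
\begin{equation}\label{eq:section}
\big|\{x_I:(x,y)\in T_m\}\big|\le(m+1)^{|\mc X||\mc Y|}\,2^{m(H_I+\eta)}\le2^{-m\eta}\prod_{j\in I}M_j .
\end{equation}

Choose all the values $\psi_j(x_j)\in\{1,\dots,M_j\}$ independently and uniformly. Fix an integer $r>\eta^{-1}\log(|\mc X||\mc Y|)$. Call $(y,x^{(0)},\dots,x^{(r)})$ a \emph{configuration} if every $(x^{(i)},y)$ lies in $T_m$ and, for $1\le i\le r$, the set
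\[
I_i=\big\{j:\ x_j^{(i)}\notin\{x_j^{(0)},\dots,x_j^{(i-1)}\}\big\}
\]
is nonempty. A configuration is monochromatic, meaning that all the $\psi(x^{(i)})$ are equal, with probability $\prod_{i=1}^r\prod_{j\in I_i}M_j^{-1}$.

Given the earlier entries, there are at most $2^J$ choices for $I_i$ and then at most $r^J$ choices for $x^{(i)}_{-I_i}$. The choices for $x^{(i)}_{I_i}$ are bounded by (\ref{eq:section}). The expected number of monochromatic configurations is therefore at most
\[
(|\mc X||\mc Y|)^m\big((2r)^J2^{-m\eta}\big)^r,
\]
which tends to $0$. Fix an encoding $\psi$ that has none.

The components of at most $r$ sequences span a product set with at most $r^J$ elements. From a list with more than $r^J$ elements we could thus extract a monochromatic configuration, one entry at a time. Hence $\psi$ has list size $L_0=r^J$.
\end{IEEEproof}

The next lemma merges two encodings at almost no cost in rate.

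\begin{lemma}\label{lem:chain}
Let $\psi$ and $\phi$ be encodings of length $m$ and rate at most $R'$, and let $b\ge1$ be an integer. There is an encoding $F$ of length $bm$ and rate at most $(1+1/b)R'$ that colors every graph colored by $\psi$ or by $\phi$. If $\psi$ has list size $L_0$ on $T$, then $F$ has list size $L_0^b$ on $T^b$.
\end{lemma}

\begin{IEEEproof}
Regard $\psi_j$ and $\phi_j$ as maps into the cyclic group of order $\lfloor2^{mR'_j}\rfloor$, and set
\[
F_j(x_j)=\Big(\psi_j(x_j[1]),\ \ \psi_j(x_j[2])+\phi_j(x_j[1]),\ \dots,\ \psi_j(x_j[b])+\phi_j(x_j[b-1]),\ \ \phi_j(x_j[b])\Big).
\]
Suppose that $u\ne v$ in $\mc X_I^{bm}$ and $F_I(u)=F_I(v)$. On the first block where $u$ and $v$ differ, they have the same value of $\psi_I$. On the last such block, they have the same value of $\phi_I$. This proves the coloring claim.

For the list size, note that $F(x)$ and $x[1],\dots,x[t-1]$ determine $\psi(x[t])$. This leaves at most $L_0$ choices for $x[t]$.
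\end{IEEEproof}

\begin{lemma}\label{lem:inner}
There is a constant $L$ such that, for every $\beta\in(0,1)$, there are arbitrarily large lengths $\ell$, encodings $F$ of length $\ell$ and rate at most $R+\varepsilon$, and sets $T\subseteq(\mc X\times\mc Y)^\ell$ with the following properties:
\begin{itemize}
\item $F$ colors all the graphs $\mc G_I^{k,k'}$;
\item $F$ has list size $L$ on $T$;
\item $\mu(T)\ge1-\beta/2$ for all $\mu\in\bigcup_k\mc P_k^{(\ell)}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Call a family of graphs \emph{good} if, for every $\eta>0$, some encoding of rate at most $R+\eta$ colors all of them. Such encodings then exist at all large lengths: apply one of rate at most $R+\eta/2$ block by block, and send the leftover symbols uncoded.

Each graph $\mc G_I^{k,k'}$ alone is good, since $R\in\mc Z(\mc G_I^{k,k'})$. By Lemma~\ref{lem:chain} with large $b$, the union of two good families is good. So the family of all the graphs is good.

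Fix $\eta$ and $b$ with $(1+1/b)(R+3\eta)\le R+\varepsilon$. For large $m$, take $\psi$ from Lemma~\ref{lem:list}, and take $\phi$ of length $m$ and rate at most $R+3\eta$ that colors all the graphs. Lemma~\ref{lem:chain} gives $F$, with $\ell=bm$, $L=L_0^b$ and $T=T_m^b$. Since $b$ is fixed, the bound on $\mu(T)$ holds for large $m$ by (P2) and the union bound.
\end{IEEEproof}

From now on, fix $\beta$ and then $\ell,F,T$ as in Lemma~\ref{lem:inner}, with
\begin{equation}\label{eq:param}
3\beta\log|\mc X|\le\varepsilon,\qquad \log(4L)\le\varepsilon\ell .
\end{equation}

\emph{The statistical tests.} A \emph{collision} is a triple $(I,u,v)$ with $I\ne\emptyset$ and $u,v\in\mc X_I^\ell$, such that $u_j\ne v_j$ for all $j\in I$ and $F_I(u)=F_I(v)$. Put $\mc W_I=(\mc X_{-I}\times\mc Y)^\ell$.

\begin{lemma}\label{lem:test}
There are $\rho\in(0,1)$ and functions $\lambda_{u,v}^{k,k'}:\mc W_I\to\R$, one for each collision $(I,u,v)$ and each $k,k'\in\mc K$, such that $\lambda_{v,u}^{k',k}=-\lambda_{u,v}^{k,k'}$ and
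\begin{equation}\label{eq:test}
\sum_{z\in\mc W_I}\mu(u,z)\exp\big(-\lambda_{u,v}^{k,k'}(z)\big)\le\rho\qquad\text{for all }\mu\in\mc P_k^{(\ell)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a collision and $k,k'$, and add two points $*$ and $*'$ to $\mc W_I$. To $\mu\in\mc P_k^{(\ell)}$ associate the law $\hat\mu$ that gives mass $\mu(u,z)$ to each $z\in\mc W_I$ and the remaining mass to $*$. To $\nu\in\mc P_{k'}^{(\ell)}$ associate the law $\check\nu$ that gives mass $\nu(v,z)$ to each $z$ and the remaining mass to $*'$. By (P1), the laws $\hat\mu$ form a compact convex set, and so do the laws $\check\nu$.

These two sets are disjoint. Indeed, if $\hat\mu=\check\nu$, then the added points have no mass. So $\mu=\delta_u\otimes V$ and $\nu=\delta_v\otimes V$ for a single $V\in\Delta(\mc W_I)$. Choose $z$ with $V(z)>0$, and let $V_t$ be the conditional law under $V$ of the $t$-th letter given the first $t-1$ letters of $z$. Definition~\ref{def:source} gives $\delta_{u(t)}\otimes V_t\in\mc P_k$ and $\delta_{v(t)}\otimes V_t\in\mc P_{k'}$. Every $(u(t),v(t))$ is then an arc of $\mc G_I^{k,k'}$, which contradicts the fact that $F$ colors this graph.

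Separate the two sets strictly by a linear functional. After subtracting a constant and rescaling, we obtain a function $\theta$ with $|\theta|\le1$ and a number $\gamma\in(0,1]$ such that $\E_{\hat\mu}\theta\ge\gamma$ and $\E_{\check\nu}\theta\le-\gamma$ for all $\mu,\nu$. Put $\lambda=\gamma\theta/2$. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$,
\[
\E_{\hat\mu}\exp(-\lambda)\le1-\gamma^2/4,\qquad\E_{\check\nu}\exp(\lambda)\le1-\gamma^2/4 .
\]
Define $\lambda_{u,v}^{k,k'}$ and $\lambda_{v,u}^{k',k}$ as the restrictions of $\lambda$ and $-\lambda$ to $\mc W_I$. Do this once for each pair $\{(u,v,k,k'),(v,u,k',k)\}$, whose two members are distinct because $u\ne v$. There are finitely many such pairs, so one $\rho<1$ serves for all of them.
\end{IEEEproof}

\emph{The outer hash.} Let $n=N\ell$ and $w=\lfloor\beta N\rfloor$, with $N$ large enough that $w\ge1$. Let $E_j$ be the vector space over $\F_3$ with basis $(e_{t,u})$, indexed by $t\le N$ and $u\in\mc X_j^\ell$. For $x_j\in\mc X_j^n$, put $e(x_j)=\sum_te_{t,x_j[t]}$. The \emph{pattern} of an ordered pair $x,x'\in\mc X^n$ is
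\[
d(x,x')=\big(e(x_j)-e(x'_j)\big)_{j\in\mc J}.
\]
Since $1\ne-1$ in $\F_3$, knowing the pattern is equivalent to knowing, for each block $t$, the data
\begin{equation}\label{eq:pattern}
I_t=\{j:x_j[t]\ne x'_j[t]\},\qquad u_t=x_{I_t}[t],\qquad v_t=x'_{I_t}[t].
\end{equation}
In particular, the pattern does not record the common value $x_j[t]=x'_j[t]$ for $j\notin I_t$. Block $t$ is \emph{active} if $I_t\ne\emptyset$.

A \emph{history} of length $\tau\in\{0,\dots,N-1\}$ is a sequence $h=(x[t],y[t])_{t\le\tau}$. Let $\mc D(h)$ be the set of patterns $d(x,x')$, where $x$ is any extension of the source blocks of $h$ and
\begin{itemize}
\item[(i)] $F(x'[t])=F(x[t])$ for all $t\le N$;
\item[(ii)] $(x'[t],y[t])\notin T$ for at most $w$ indices $t\le\tau$;
\item[(iii)] at most $w$ blocks $t>\tau$ are active.
\end{itemize}
By (i), $(I_t,u_t,v_t)$ is a collision for every active block of such a pattern.

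We count these patterns. For the first $\tau$ blocks of $x'$, there are at most $2^\tau$ choices for the exceptional set in (ii), at most $|\mc X|^{\ell w}$ for the blocks in that set, and at most $L^\tau$ for the other blocks. After $\tau$, there are at most $2^{N-\tau}$ choices for the set of active blocks and at most $|\mc X|^{2\ell w}$ for their data. Hence
\begin{equation}\label{eq:count}
|\mc D(h)|\le2^{\kappa N},\qquad\kappa=\log(2L)+3\beta\ell\log|\mc X| .
\end{equation}

Let $q$ be the least integer with $3^q\ge2^{(\kappa+1)N}$. Given linear maps $A_j:E_j\to\F_3^q$, call a pattern $d$ \emph{silent} if $A_jd_j=0$ for all $j$.

\begin{lemma}\label{lem:hash}
There is a constant $\Lambda$, independent of $N$, such that for all large $N$ the maps $A_j$ can be chosen with two properties:
\begin{itemize}
\item every $\mc D(h)$ contains at most $\Lambda$ silent patterns;
\item for the empty history $h$, the only silent pattern in $\mc D(h)$ is $0$.
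\end{itemize}
\end{lemma}

\begin{IEEEproof}
Choose the $A_j$ uniformly at random. Any $r$ linearly independent vectors all lie in $\ker A_j$ with probability $3^{-qr}$. Fix $h$ and $j$. By (\ref{eq:count}), the projection of $\mc D(h)$ on $E_j$ contains $r$ linearly independent vectors of $\ker A_j$ with probability at most $2^{\kappa Nr}3^{-qr}\le2^{-rN}$.

There are at most $N(|\mc X||\mc Y|)^{\ell N}$ histories. Take an integer $r>\ell\log(|\mc X||\mc Y|)$. With probability tending to $1$, for all $h$ and $j$ the kernel vectors in the projection span a space of dimension less than $r$. This gives the first property with $\Lambda=3^{rJ}$. The same estimate with $r=1$ shows that the second property fails with probability at most $J2^{-N}$.
\end{IEEEproof}

\emph{The coding scheme.} Fix maps as in Lemma~\ref{lem:hash}. Encoder $j$ sends $F_j(x_j[1]),\dots,F_j(x_j[N])$ and $A_je(x_j)$.

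The decoder calls $x\in\mc X^n$ a \emph{candidate} if $x$ produces the received messages and $(x[t],y[t])\notin T$ for at most $w$ blocks. The pattern of two distinct candidates $x,x'$ is silent and nonzero, and the pair satisfies (i). By the second property of Lemma~\ref{lem:hash}, the pattern has more than $w$ active blocks. Let $D$ be the set of its \emph{last} $w$ active blocks. With the notation (\ref{eq:pattern}), define the score
\[
S^{k,k'}(x,x')=\sum_{t\in D}\lambda_{u_t,v_t}^{k,k'}\big(x_{-I_t}[t],y[t]\big).
\]
Since $x_{-I_t}[t]=x'_{-I_t}[t]$, Lemma~\ref{lem:test} gives $S^{k',k}(x',x)=-S^{k,k'}(x,x')$.

A candidate $x$ \emph{wins with class $k$} if $S^{k,k'}(x,x')>0$ for every other candidate $x'$ and every $k'\in\mc K$. If $x$ won with $k$ and $x'\ne x$ won with $k'$, two opposite numbers would both be positive. So at most one candidate wins. The decoder outputs the winner if there is one, and a fixed sequence otherwise.

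\emph{Evaluation of the error probability.} Fix $k$ and $\mu\in\mc P_k^{(n)}$. By (P2), each block falls outside $T$ with conditional probability at most $\beta/2$ given the earlier blocks. By Azuma's inequality \cite{AS}, the true sequence $\bd x$ fails to be a candidate with probability at most $\exp(-\beta^2N/8)$.

Next fix a history $h$ of length $\tau$ and of positive probability, a class $k'$, and a silent pattern $d\in\mc D(h)$ with exactly $w$ active blocks after $\tau$. The data $(I_t,u_t,v_t)$ of $d$ are not random. Put
\[
Z_{h,d,k'}=\prod_{t>\tau,\ t\text{ active}}\mathbf 1\{\bd x_{I_t}[t]=u_t\}\,\exp\Big(-\lambda_{u_t,v_t}^{k,k'}\big(\bd x_{-I_t}[t],\bd y[t]\big)\Big).
\]
The factor with index $t$ depends only on block $t$. By (P2) and (\ref{eq:test}), its conditional expectation given the earlier blocks is at most $\rho$. Therefore
\begin{equation}\label{eq:markov}
\mu\big(Z_{h,d,k'}\ge1\,\big|\,h\big)\le\E\big[Z_{h,d,k'}\,\big|\,h\big]\le\rho^{w}.
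\end{equation}

Suppose now that $\bd x$ is a candidate but does not win with class $k$. Then $S^{k,k'}(\bd x,x')\le0$ for some other candidate $x'$ and some $k'$. Let $D$ be the set used in this score, put $\tau=\min D-1$, and let $h$ be the realized history of length $\tau$. The pattern $d=d(\bd x,x')$ is silent. It belongs to $\mc D(h)$: conditions (i) and (ii) hold because $x'$ is a candidate, and the active blocks after $\tau$ are exactly the $w$ blocks of $D$. For this pattern all the indicators in $Z_{h,d,k'}$ equal $1$, so
\[
Z_{h,d,k'}=\exp\big(-S^{k,k'}(\bd x,x')\big)\ge1 .
\]

Thus one of the events in (\ref{eq:markov}) occurs. There are $N$ values of $\tau$, and for each of them the probabilities of the histories sum to $1$. For each history there are at most $\Lambda$ patterns and $K$ values of $k'$. We conclude that
\[
P_e^{\ad}\le\exp(-\beta^2N/8)+N\Lambda K\rho^{\lfloor\beta N\rfloor}.
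\]
The constants $\ell,\beta,\rho,\Lambda$ do not depend on $N$, so this bound decays exponentially in $n$.

\emph{Evaluation of the rate.} Since $3^q<3\cdot2^{(\kappa+1)N}$, equations (\ref{eq:param}) and (\ref{eq:count}) give
\[
\frac{\log M_j}{n}\le R_j+\varepsilon+\frac{\log(4L)}{\ell}+3\beta\log|\mc X|+\frac{\log3}{n}\le R_j+3\varepsilon+\frac{\log3}{n}.
\]
If $\ell$ does not divide $n$, the last $n\bmod\ell$ symbols are sent uncoded. For all large $n$ the rate is at most $R+4\varepsilon$. As $\varepsilon$ is arbitrary, this proves part (a) and the inclusions $\mc R^\star\subseteq\mc R^{\ad}\subseteq\mc R^{\ob}$.

\subsection{Converse}

Let $R\notin\mc R^\star$. There are two cases.

\emph{First,} suppose that $R\notin\mc Z(\mc G_I^{k,k'})$ for some $I,k,k'$. This region is closed, so there is $\eta>0$ such that no encoding of rate at most $R+\eta$ colors the graph. For any code of such a rate and of any length $n$, there are distinct $u,v\in\mc X_I^n$ with $f_I(u)=f_I(v)$ such that every $(u(t),v(t))$ is an arc. Let $V_t$ witness this arc, and consider the product laws
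\[
\bigotimes_{t=1}^n\big(\delta_{u(t)}\otimes V_t\big)\qquad\text{and}\qquad\bigotimes_{t=1}^n\big(\delta_{v(t)}\otimes V_t\big).
\]
Their factors belong to $\mc P_k$ and $\mc P_{k'}$, respectively. The messages and the side information have the same joint law under both, and hence so does the output of the decoder. A correct output has $I$-component $u$ under the first law and $v$ under the second. The two probabilities of correct decoding thus sum to at most $1$, and $P_e^{\ob}\ge1/2$.

\emph{Second,} suppose that $\sum_{j\in I}R_j<H_I$ for some $I$. We use the usual converse for an i.i.d.\ source. Let $P$ attain $H_I$ in (\ref{eq:H}), and put $M_I=\prod_{j\in I}M_j$. For each $(x_{-I}^n,y^n)$, at most $M_I$ values of $x_I^n$ lead to correct decoding. So, for any $\eta>0$, the probability of correct decoding under $P^{\otimes n}$ is at most
\[
P^{\otimes n}\Big(P^{\otimes n}(\bd x_I^n|\bd x_{-I}^n,\bd y^n)>2^{-n(H_I-\eta)}\Big)+M_I\,2^{-n(H_I-\eta)} .
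\]
The first term tends to $0$ by the law of large numbers. For the codes of part (b), the second tends to $0$ if $\eta<H_I-\sum_{j\in I}R_j$. This completes the proof of (b).

Finally, a code of any length with $P_e^{\ob}\le\varepsilon\le1/2$ satisfies Fano's inequality
\[
H_I\le\tfrac1n\log M_I+h_2(\varepsilon)+\varepsilon\log|\mc X|,
\]
where $h_2$ is the binary entropy. So $R\notin\mc R^{\ob}$ in the second case as well as in the first, and Theorem~\ref{th:main} is proved.

\subsection{Unilateral deviations}

To prove Theorem~\ref{th:game}, it suffices by Theorem~\ref{th:main} to show that $\mc H\subseteq\mc Z(\mc G_I^{k,k'})$ for all $I,k,k'$. Let $\mc K_I$ be the set of players whose encoder is in $I$. When the marginal $P_i$ of player $i$ is a point mass, denote its atom by $a_i^*$.

Every law in $\mc Q_k$ gives $\bd a_{-k}$ the marginal law $P_{-k}$. Hence, if $(u,v)$ is an arc, then $P_i$ is a point mass and $u_i=a_i^*$ for every $i\in\mc K_I\setminus\{k\}$. Likewise, $P_i$ is a point mass and $v_i=a_i^*$ for every $i\in\mc K_I\setminus\{k'\}$.

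\emph{First,} let $k\ne k'$. For each player $i$ whose marginal is a point mass, let its encoder send one bit that says whether $i$ played $a_i^*$ at every stage. Two distinct sequences joined by arcs at all stages differ in the actions of some player $i\in\mc K_I$. This player is different from $k$ or different from $k'$. So it always plays $a_i^*$ in one of the two sequences, and therefore not in the other. These bits color the graph at every length, and so $\mc Z(\mc G_I^{k,k'})=\R_+^J$.

\emph{Second,} let $k=k'$. If $k\notin\mc K_I$, every arc is a loop and there is no constraint. Suppose that $k\in\mc K_I$. Call two actions $\alpha,\alpha'\in\mc A_k$ \emph{equivalent} if
\[
\daleth(\cdot|\alpha,a_{-k})=\daleth(\cdot|\alpha',a_{-k})\qquad\text{for all }a_{-k}\text{ in the support of }P_{-k},
\]
and let $\omega_k$ be the largest size of an equivalence class.

The ends of an arc $(u,v)$ can differ only in the action of player $k$. The two laws that witness the arc therefore give $(\bd a_{-k},\bd y)$ the same distribution, so $u_k$ and $v_k$ are equivalent. The encoder $j$ of player $k$ can thus color the graph alone, at rate $\log\omega_k$, by sending the rank of each action within its equivalence class.

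Now let player $k$ ignore its recommendation and play uniformly on a largest equivalence class. Its action is then independent of $(\bd a_{-k},\bd y)$, so
\[
H_{\{j\}}\ge H(\bd a_k|\bd a_{-k},\bd y)=\log\omega_k .
\]
Every $R\in\mc H$ therefore has $R_j\ge\log\omega_k$ and belongs to $\mc Z(\mc G_I^{k,k})$. This proves Theorem~\ref{th:game}.

\section{Application to games}\label{sec:games}

As in \cite{LL}, a mediator observes the action profiles and describes them to players who see only a signal. We compare (\ref{eq:game}) with (\ref{eq:LL}) for two players with $\mc A_1=\mc A_2=\{0,1\}$.

\textbf{A parity signal.} Let $P$ be uniform and $y=a_1\oplus a_2$. Against a fixed action of the other player, different actions give different signals, so $\chi_1=\chi_2=1$. One action and the signal determine the other action, so (\ref{eq:LL}) equals $0$. However, $H(\bd a|\bd y)=1$ even when nobody deviates, and (\ref{eq:game}) gives $R^\star=1$. The rate (\ref{eq:LL}) is therefore not always achievable. The coloring of \cite{LL} identifies $a_k$ only when $a_{-k}$ is already known.

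\textbf{Numerical results.} For the prisoner's dilemma and the battle of the sexes, \cite{LL} uses a signal that equals the true profile with probability $1-3p/4$ and each other profile with probability $p/4$. Thus $\bd y=\bd a\oplus\bd z$, where the noise $\bd z\in\{0,1\}^2$ is independent of $\bd a$. For every law of $\bd a$ we have $H(\bd a|\bd y)=H(\bd z|\bd y)\le H(\bd z)$, with equality for the uniform law. By Theorem~\ref{th:game},
\[
R^\star\le H(\bd z)\quad\text{for every }P\in\Delta(\mc A),\qquad\text{with equality for uniform }P.
\]

For uniform $P$ and $p>0$, expression (\ref{eq:LL}) equals $1+H(\bd z)-h_2(p/2)$. It tends to $1$ as $p\to0$, whereas $R^\star\to0$. So (\ref{eq:LL}) can also exceed the optimal rate by an arbitrarily large factor.

The values used in \cite{LL} are $p=1/2$ and a link of capacity $C_0=1.7$. For uniform $P$, expression (\ref{eq:LL}) is then about $1.738$, which exceeds $C_0$. In fact, for every $P$,
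\[
R^\star\le3-\tfrac58\log5\approx1.549<C_0 .
\]
The capacity constraint therefore excludes no mixed or correlated strategy in either game. Every utility vector in the convex hull of the payoffs comes from a law $P$ whose play can be conveyed reliably, even if one player deviates with full recall.

\textbf{Private signals.} Suppose that there are finitely many decoders, and that decoder $i$ has its own side information $y_i$. In a game, $y_i$ may include the action of player $i$. If every decoder must recover $x^n$ from the same messages, the rate region is the intersection of the regions of the individual decoders.

Necessity is clear. For sufficiency, let $\mc Y$ be the disjoint union of the side information alphabets. Introduce one class for each pair $(k,i)$, made of the laws of $(\bd x,\bd y_i)$ in class $k$. There are no arcs between classes of different decoders, so (\ref{eq:main}) is the stated intersection. By convexity, the sequence $(\bd x^n,\bd y_i^n)$ is admissible for class $(k,i)$ even if the opponent observes the past signals of all the decoders. Theorem~\ref{th:main}(a) and a union bound over $i$ complete the argument. In particular, the optimal rate of a mediator under private monitoring is
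\[
\max_i\ \max_{k\in\mc K}\ \max_{Q\in\mc Q_k}H_Q(\bd a|\bd y_i).
\]

\section{Conclusion}

For arbitrarily varying correlated sources on finite alphabets, the worst-case Slepian--Wolf inequalities and finitely many zero-error coloring constraints together determine the rates of deterministic codes. No positiveness condition is needed, and the region is the same whether or not the opponent observes the past. Under unilateral deviations the coloring constraints are redundant, and the single-letter rate (\ref{eq:game}) replaces (\ref{eq:LL}). Two questions remain open here: the evaluation of the coloring regions for general graphs, which contains Witsenhausen's problem, and the rate region of a general source at error probabilities between $1/2$ and $1$.

\end{document}
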